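# Efficiently Decoding Sparse $GF(2)$ Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an adversary corrupts an $\eta$ fraction of the values of an $s$-sparse $GF(2)$ polynomial of arbitrary degree. Its monomials of length at most $k$ need not be determined once $\eta\ge 2^{-k}/s$. We show that they can be recovered efficiently almost up to this limit: for every fixed $\delta>0$, a black-box algorithm finds all of them in time $\mathrm{poly}(n,s,2^k)$ whenever $\eta\le 10^{-6}\cdot 2^{-k}/s^{1+\delta}$. To our knowledge, no polynomial-time algorithm was previously known at any inverse-polynomial corruption rate, even for the constant term. As consequences we obtain a polynomial-time proper learner for adversarially corrupted sparse polynomials, and a tolerant tester that makes $\mathrm{poly}(s,1/\epsilon)$ queries and runs in time $n\cdot\mathrm{poly}(s,1/\epsilon)$.

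The decoder determines a coefficient without first fitting a polynomial to the data. Instead it refutes the wrong value, using an algorithmic form of an inequality of Karpinski and Luby.

## 1 Introduction

**Background and motivation.** Diakonikolas, Lee, Matulef, Servedio and Wan [DLM+08] showed that $s$-sparse $GF(2)$ polynomials can be tested with $\mathrm{poly}(s,1/\epsilon)$ queries in polynomial time, improving on the exponential time of [DLM+07]. Their tester runs the learner of Schapire and Sellie [SS96] on a sparse polynomial that is close to the input function. The central difficulty is that the learner may query exactly the few points where the two functions differ. They overcome it by arranging for the nearby polynomial to be a restriction of the input, which is possible when the input is exactly sparse.

This leaves a basic question. *Is closeness alone enough?* Given any oracle close to a sparse polynomial $p$, can we efficiently answer arbitrary queries to the part of $p$ consisting of its short monomials? If so, how close must the oracle be?

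The restriction used in [DLM+08] does not help here. It sets most variables to zero, so its values lie in an exponentially small part of the cube, all of which the adversary can corrupt. The more recent and more query-efficient learners and testers [Bsh19, Bsh22, BH26] are also analyzed for exactly sparse targets.

Errors have been studied in several neighboring settings. Polynomials of *bounded degree* $d$ can be decoded from about a $2^{-d}$ fraction of errors [Ree54, AKK+03, GKZ08]. Sparse *univariate* polynomials over large fields can be interpolated in the presence of errors [SY11, KP14], and there are outlier-tolerant algorithms for real-valued *Fourier-sparse* functions [CD19]. Tolerant testers, in the sense of [PRR06], exist for subclasses of juntas [DMN19], but they search the class exhaustively. None of these results gives a polynomial-time algorithm for our question.

**Our result: decoding almost up to the information-theoretic limit.** Write $p_{\le k}$ for the sum of the monomials of $p$ that have length at most $k$. Distances are measured under the uniform distribution. Throughout, $\delta\in(0,1]$ is an arbitrary constant and $c_0=10^{-6}$. The degrees of our polynomial bounds depend on $\delta$.

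**Theorem 1.** *There is a $\mathrm{poly}(n,s,2^k)$-time algorithm with the following guarantee. Given $s$, $k$ and black-box access to a function $f:\{0,1\}^n\to\{0,1\}$ within distance*
$$c_0\,2^{-k}/s^{1+\delta}$$
*of an $s$-sparse $GF(2)$ polynomial $p$, it outputs $p_{\le k}$ with probability at least $0.99$.*

The radius is optimal up to a factor $O(s^\delta)$, even for algorithms with unlimited time. To see this, let $a=\lfloor\log s\rfloor$, let $n>k+a$, and take
$$q=x_1\cdots x_k\,(1+x_{k+1})\cdots(1+x_{k+a}).$$
This polynomial is $s$-sparse and $q_{\le k}\ne0$. Yet $f=x_nq$ is at distance $2^{-k-a-1}<2^{-k}/s$ from both $q$ and $0$.

Theorem 1 gives noise-tolerant versions of the results of [SS96] (under the uniform distribution) and [DLM+08].

**Corollary 1.** *Let $f$ be any function, and let $\mathrm{opt}$ be its distance to the nearest $s$-sparse polynomial. Using black-box access to $f$ and $\mathrm{poly}(n,s,1/\epsilon)$ time, one can output an $s$-sparse polynomial that, with probability at least $0.9$, is within distance $(2/c_0)\,s^{2+\delta}\,\mathrm{opt}+\epsilon$ of $f$.*

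**Theorem 2.** *There is an algorithm that makes $\mathrm{poly}(s,1/\epsilon)$ queries, runs in time $n\cdot\mathrm{poly}(s,1/\epsilon)$, and with probability at least $2/3$ distinguishes functions within distance $10^{-10}\epsilon/s^{2+\delta}$ of some $s$-sparse polynomial from functions that are $\epsilon$-far from all of them.*

**Techniques.** The obvious approach is to discard the monomials longer than some $d$ and use a Reed–Muller decoder. But the discarded monomials add an error that can be as large as about $s2^{-d}$, while the code has distance only $2^{-d}$. If $p$ has several monomials of each length up to $\Omega(s)$, no logarithmic cutoff works. A decoder must therefore use sparsity itself.

The reason short monomials are determined at all is an inequality of Karpinski and Luby [KL93]: a polynomial with $\sigma$ monomials, one of which is the constant 1, is nonzero on at least a $1/\sigma$ fraction of inputs. This inequality is used in [DLM+08, Lemma 5] to analyze influences. Our task is to make it algorithmic. By taking derivatives, it suffices to find the constant term $p(0)$.

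**Current approach.** For each bit $b$ and each sparsity $k$, we compute a *lower bound* on the distance from $f$ to a $k$-sparse polynomial with constant term $b$. We ensure that the bounds for $b=0$ and $b=1$ cannot both be small. There are two ways to compute such bounds recursively.

A *split* recurses on both restrictions of a variable and on its derivative. It loses nothing in the noise rate, but splitting on every variable takes exponential time. A *walk* moves from $0$ to a random point one coordinate at a time, and recurses on the derivatives along the way. It is cheap, but loses a constant factor in the noise rate.

We choose between them using the potential $\Phi(p)=\sum_F2^{|F|}$, where $F$ ranges over the monomials of $p$. After very long monomials are discarded, $\Phi(p)=\mathrm{poly}(s)$. Let $K$ be a large constant. We split only on a variable that accounts for a $1/K$ share of the available potential, so splits are nested at most $O(K\log s)$ deep. Otherwise we walk, which divides the potential by $K$. Walks are thus nested only $O(\log s/\log K)$ deep, and their total loss is $s^{O(1/\log K)}$. The algorithm does not know $\Phi$, so it carries one further lower bound, which tells it when the potential is large.

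The split follows the decomposition used in recursive Reed–Muller decoding [Dum04], and passing reliabilities in place of decisions goes back to [For66]. Our search for candidate monomials is in the spirit of [KM93]. The tester uses the random partitions of [FKR+04] and a statistical version of the Set-High-Influence-Variable procedure of [DLM+08].

**Organization.** Section 2 collects the facts we need. Section 3 states the main technical result, Theorem 3, and derives a decoder for the constant term. Section 4 presents the full decoder and the tester. Appendix A proves Theorem 3, Appendix B proves Theorem 1 and Corollary 1, and Appendix C proves Theorem 2.

## 2 Preliminaries and Background

**$GF(2)$ Polynomials:** We identify a function $g:\{0,1\}^n\to GF(2)$ with its multilinear polynomial, and a monomial with its set of variables. Let $\mathrm{sp}(g)$ be the number of monomials of $g$, and let $\Phi(g)=\sum_F2^{|F|}$, summed over those monomials.

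*Notation:* We write $\|g\|=\Pr_x[g(x)=1]$, so the distance between $f$ and $g$ is $\|f+g\|$. Logarithms are base 2. If $p$ is $s$-sparse then $\|p+p_{\le k}\|\le s2^{-k-1}$. In particular, for $0<\eta<1$ and $L=\lceil\log(s/\eta)\rceil$,
$$\|p+p_{\le L}\|\le\eta\qquad\text{and}\qquad\Phi(p_{\le L})\le 2s^2/\eta.\tag{1}$$

**Restrictions and Derivatives:** Given a variable $x_i$, let $g_0,g_1$ be the restrictions to $x_i=0$ and $x_i=1$, and let $\partial_ig=g_0+g_1$. These are functions of the remaining variables. Write $\partial_S$ for the composition of the $\partial_i$ with $i\in S$. The monomials of $\partial_Sg$ are the sets $F\setminus S$, where $F\supseteq S$ is a monomial of $g$. Thus $\partial_Sg(0)$ is the coefficient of $S$ in $g$.

**Lemma 1.** *For every $g$ and $i$:*

1. $\mathrm{sp}(g_0)+\mathrm{sp}(\partial_ig)=\mathrm{sp}(g)$ *and* $\mathrm{sp}(g_1)\le\mathrm{sp}(g)$.
2. $\|g_0\|+\|g_1\|=2\|g\|$ *and* $\|\partial_ig\|\le2\|g\|$.
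3. *Each of $\Phi(g_0)$, $\Phi(g_1)$ and $\Phi(\partial_ig)$ is at most $\Phi(g)-\Phi(\partial_ig)$.*

*Proof.* Part 2 is immediate. For the others, use $g=g_0+x_i\partial_ig$ and $g_1=g_0+\partial_ig$. The first identity gives $\Phi(g)=\Phi(g_0)+2\Phi(\partial_ig)$. ∎

**Variation and Random Partitions:** For $I\subseteq[n]$ let $V_g(I)=\Pr[g(x)\ne g(x')]$, where $x$ is uniform and $x'$ is obtained by resampling the coordinates in $I$. This is half the variation of [FKR+04], and it is monotone in $I$. We use three direct consequences of the definition:

- $|V_f(I)-V_g(I)|\le2\|f+g\|$.
- Fixing the coordinates in $I$ at random moves $g$ by expected distance $V_g(I)$.
- Negating all coordinates in $I$ moves $g$ by at most $2V_g(I)$. (Compare both values with $g(x')$.)

A random partition places each coordinate independently in a uniformly chosen part.

**Lemma 2 ([BWY12], Lemma 2).** *Let $f$ be $\epsilon$-far from every $\kappa$-junta. Randomly partition $[n]$ into $C\kappa^2$ parts, where $C$ is a large enough constant. With probability at least $5/6$, every union $J$ of $\kappa$ parts has $V_f([n]\setminus J)\ge\epsilon/4$.*

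### 2.1 Background on Karpinski and Luby's inequality

**Lemma 3.** *If $F$ is a monomial of $g$, then $\|g\|\ge2^{-|F|}/\mathrm{sp}(g)$.*

*Proof.* Corollary 1 of [KL93] states that a polynomial with $\sigma$ monomials and no constant term vanishes on at least a $1/(\sigma+1)$ fraction of inputs. Applied to $1+\partial_Fg$, it gives $\|\partial_Fg\|\ge1/\mathrm{sp}(g)$. By Lemma 1, $\|\partial_Fg\|\le2^{|F|}\|g\|$. ∎

## 3 On lower bounds which determine the constant term

Fix $s$, and set
$$\gamma=\delta/4,\qquad K=\lceil144^{1/\gamma}\rceil,\qquad\theta(t)=\tfrac13(Kt)^{-\gamma}\quad\text{for }t\ge1/K.$$
The function $\theta$ is decreasing, is at most $1/3$, and satisfies $\theta(t/K)\ge144\,\theta(t)$ for $t\ge1$.

In the next definition, $u$ is a scale for the noise and $t$ is a budget for the potential.

**Definition 1.** *A $(u,t)$-report consists of numbers $R_b(k)$, for $b\in\{0,1\}$ and $k\in\{0,\dots,s\}$, and a number $H$. All of them lie in $[0,u]$, and they satisfy*
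$$R_0(k)+R_1(k')+H\ge u\qquad\text{whenever }k+k'\le\theta(t)/u.\tag{2}$$
*The report is* valid for $(f,p)$ *if:*

- *(V1) $R_{p(0)}(k)\le\|f+p\|$ for every $k\ge\mathrm{sp}(p)$;*
- *(V2) if $\Phi(p)\le t$, then $H\le\|f+p\|$.*

Condition (V1) must hold whatever the potential of $p$ is. So a report with small $H$ is useful even if the budget was wrong, while a valid report with large $H$ shows that a nearby $p$ exceeds the budget.

**Theorem 3.** *There is an algorithm* **Report**$(f,u,t,\beta)$ *which, given black-box access to $f$ and parameters $u>0$, $t\ge1/K$ and $0<\beta\le1/2$, satisfies the following.*

1. *It always outputs a $(u,t)$-report.*
2. *For each fixed $s$-sparse $p$, the report is valid for $(f,p)$ with probability at least $1-\beta$.*
3. *It runs in time $\mathrm{poly}(n,s,\lceil 1/u\rceil,\log(1/\beta))\cdot(Kt)^{O(K)}$.*

The proof is in Appendix A. We use the theorem through the following consequence.

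**Corollary 2.** *If $f$ is within $\eta_0=c_0/s^{1+\delta}$ of an $s$-sparse $p$, then $p(0)$ can be computed with probability at least $1-\beta$ in time $\mathrm{poly}(n,s,\log(1/\beta))$.*

*Proof.* Let $t=2s^2/\eta_0\le2s^4/c_0$ and $u=7\eta_0$. By (1), some $s$-sparse $\tilde p$ has $\tilde p(0)=p(0)$, $\Phi(\tilde p)\le t$ and $\|f+\tilde p\|\le2\eta_0$. Since $K\le2\cdot144^{1/\gamma}$ and $\gamma\le1/4$,
$$(Kt)^\gamma\le144\,(4/c_0)^{1/4}s^\delta\le6500\,s^\delta .$$
Hence $\theta(t)/u\ge s/(21\cdot6500\,c_0)\ge2s$.

Run **Report**$(f,u,t,\beta)$. By (2), $R_0(s)+R_1(s)+H\ge7\eta_0$. If the report is valid for $(f,\tilde p)$, then $R_{p(0)}(s)$ and $H$ are both at most $2\eta_0$, so $R_{1+p(0)}(s)\ge3\eta_0$. Output the bit $b$ with the smaller $R_b(s)$. ∎

## 4 The algorithms Decode-Sparse-Poly and Tolerant-Test

The decoder, shown in Figure 1, builds a list of candidate monomials and then computes the coefficient of each. The tester, shown in Figure 2, reduces the number of variables and then learns.

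---

Algorithm **Decode-Sparse-Poly**$(f,s,k)$

Let $\eta=c_02^{-k}/s^{1+\delta}$, $B=2s^2/\eta$ and $\lambda_j=2^{j-k}/s$.

1. Set $\mathcal S_0=\{\emptyset\}$.
2. For $j=1,\dots,k$, consider each $j$-element set $S$ that contains a member of $\mathcal S_{j-1}$. Estimate $\|\partial_Sf\|$ to within $\lambda_j/8$, and put $S$ in $\mathcal S_j$ if the estimate is at least $\lambda_j/2$. If more than $B$ nonempty sets have been kept in total, stop and output $0$.
3. For each $S\in\bigcup_j\mathcal S_j$, run the algorithm of Corollary 2 on $\partial_Sf$, obtaining a bit $a_S$.
4. Output $\sum_Sa_S\prod_{i\in S}x_i$ if it is $s$-sparse, and output $0$ otherwise.

---

**Fig. 1.** The decoder. Confidence parameters are set so that the estimates and the calls in Step 3 have total failure probability at most $0.01$.

---

Algorithm **Tolerant-Test**$(f,s,\epsilon)$

Let $\eta=10^{-10}\epsilon/s^{2+\delta}$ and $\kappa=s\lceil\log(s/\eta)\rceil$.

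1. Randomly partition $[n]$ into $C\kappa^2$ parts $I_j$, for a large constant $C$.
2. Estimate each $V_f(I_j)$, and call $I_j$ *high* if its estimate is at least $20\eta$. Reject if more than $\kappa$ parts are high. Let $Z$ be the union of the other parts.
3. Draw $r\in\{0,1\}^n$ uniformly. For each high part, estimate $V_f$ on the halves $I_j^b=\{i\in I_j:r_i=b\}$, and let $b_j$ index the larger estimate. Let $W$ be the union of the halves $I_j^{1-b_j}$.
4. Estimate $V_f(Z\cup W)$. Reject if the estimate exceeds $55s^2\eta$.
5. Introduce a variable $z_j$ for each high part. Define $X(z)\in\{0,1\}^n$ by $X(z)_i=r_i$ for $i\in Z$, and $X(z)_i=z_j+r_i+b_j$ for $i$ in a high part $I_j$.
6. Apply Corollary 1 to $f\circ X$ with accuracy parameter $\epsilon/20$, obtaining $h$. Estimate $\|f\circ X+h\|$, and accept if and only if the estimate is at most $\epsilon/5$.

---

**Fig. 2.** The tester. Every estimate has additive error at most $\eta$, with total failure probability at most $0.01$.

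### 4.1 Time and Query Complexity

The decoder makes at most $n(B+1)$ estimates and $B+1$ calls to Corollary 2. A query to $\partial_Sf$ costs at most $2^k$ queries to $f$. It therefore runs in time $\mathrm{poly}(n,s,2^k)$ on every input.

The tester makes $O(\kappa^2)$ estimates and runs the learner on at most $\kappa$ variables. This takes $\mathrm{poly}(s,1/\epsilon)$ queries and $n\cdot\mathrm{poly}(s,1/\epsilon)$ time.

### 4.2 Sketch of correctness of the decoder

By Lemma 3, every subset of a short monomial has a derivative whose weight is well above the noise. Conversely, a derivative of large weight must come from a subset of a moderately short monomial, and the potential bounds the number of these. So the list is small and misses nothing, and Corollary 2 then gives the exact coefficients. Details are in Appendix B.

### 4.3 Sketch of completeness and soundness of the tester

If $f$ is very close to a sparse polynomial, each high part contains one of its variables. Step 3 locates the half containing that variable, so Step 5 renames it without negating it. Hence $f\circ X$ is also very close to a sparse polynomial.

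Conversely, passing Step 4 shows that $f$ is close to a junta, and that fixing $Z$ and negating $W$ change it little. A sparse approximation to $f\circ X$ then yields one for $f$. Details are in Appendix C.

## 5 Conclusion and future directions

The short monomials of a sparse polynomial can be found efficiently at almost every corruption rate at which they are guaranteed to be determined. The exponent of our running time is $2^{O(1/\delta)}$, and we do not know whether radius $\Omega(2^{-k}/s)$ is attainable in polynomial time.

We also make no optimality claim for the factor $s^{2+\delta}$ in Corollary 1 and Theorem 2. Substantially improving it would seem to require fitting monomials that the data do not determine individually.

## A Proof of Theorem 3

Section A.1 analyzes a random walk from the origin, and Section A.2 defines the recursion. Sections A.3–A.5 prove the three parts of the theorem.

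### A.1 Derivatives along a random path

For $x\in\{0,1\}^n$ and $i$ with $x_i=1$, let $g^{x,i}$ be $\partial_ig$ with variables $1,\dots,i-1$ fixed as in $x$. Sums over $i$ below range over the indices with $x_i=1$.

**Lemma 4.** *For every function $g$:*

1. *For every $x$, $g(0)=g(x)+\sum_ig^{x,i}(0)$.*
2. *For every $x$, we have $\mathrm{sp}(g^{x,i})\le\mathrm{sp}(g)$, $\Phi(g^{x,i})\le\Phi(\partial_ig)$ and $\sum_i\Phi(g^{x,i})\le\Phi(g)$.*
3. *Suppose $\|g\|<u\le1/24$. With probability at least $23/24$ over uniform $x$, we have $g(x)=0$ and $\|g^{x,i}\|<48u$ for all $i$.*

*Proof.* For part 1, note that $g^{x,i}(0)=g(x_1,\dots,x_{i-1},0,\dots,0)+g(x_1,\dots,x_i,0,\dots,0)$, so the sum telescopes.

The first two claims of part 2 follow from Lemma 1. For the third, a monomial $F$ contributes to $g^{x,i}$ only if $i\in F$. If $i$ is its $j$-th smallest element, it contributes at most one monomial, of length $|F|-j$. Finally, $\sum_{j=1}^{|F|}2^{|F|-j}<2^{|F|}$.

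For part 3, let $M_i$ be the probability that $g=1$ given $x_1,\dots,x_i$. This is a nonnegative martingale with $M_0<u$. By the maximal inequality, with probability at least $23/24$ every $M_i$ is less than $24u$. In that event $g(x)=M_n<1$, and $\|g^{x,i}\|\le2M_{i-1}<48u$. ∎

### A.2 The recursion

**Report**$(f,u,t,\beta)$ runs the procedure **Trial**$(f,u,t)$ of Figure 3 independently $m=\lceil18\ln(1/\beta)\rceil$ times. For each entry of the report, it outputs the $(\lfloor2m/3\rfloor+1)$-th smallest of the $m$ values obtained.

---

Procedure **Trial**$(f,u,t)$. Entries that are not specified are $0$.

1. If $u>\theta(t)$, return $R_1(0)=u$.

2. If $t<1$, evaluate $f$ at $O(1/u)$ random points. If the fraction of ones exceeds $3u/2$, return $H=u$. Otherwise return $R_1(k)=u$ for all $k\le1/(3u)$.

3. *(Explore.)* Draw $x$ uniformly. Let $\ell\ge0$ be the least integer with $2^{-\ell}t/K<1$, and let $\tau_j=2^{j-\ell}t/K$ for $0\le j\le\ell$. Put $\beta_0=1/(24n)$, and $\beta_j=\tau_j/(96t)$ for $j\ge1$.

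   For each $i$ with $x_i=1$ in turn, call **Report**$(f^{x,i},144u,\tau_j,\beta_j)$ for $j=0,1,\dots$ until a call returns $H<48u$. Denote that report by $(R^i,H^i)$. A call with $j\ge1$ is *charged* $\tau_j$. There are two early exits:

   (a) If the next call would raise the total charge, over all $i$, above $4t$, return $H=u$ without making it.

   (b) If a call with $j=\ell$ returns $H\ge48u$, go to Step 5 with the current $i$.

4. *(Walk.)* Set $R_b(k)=0$ if there are bits $d_i$ with $b=f(x)+\sum_id_i$ and $R^i_{d_i}(k)<48u$ for all $i$. Otherwise set $R_b(k)=u$. Return this report.

5. *(Split on $x_i$.)* With budget $t'=(1-1/K)t$ and failure probability $1/96$, call **Report** on
$$(f_0,u),\qquad(f_1,u),\qquad(f_0,2u),\qquad(\partial_if,2u).$$
Denote the results by $(A,H_A)$, $(B,H_B)$, $(C,H_C)$, $(D,H_D)$, in that order. Return
$$R_b(k)=\min_{\substack{d\in\{0,1\}\\k_0+k_1=k}}\tfrac12\max\bigl\{A_b(k)+B_{b+d}(k),\;C_b(k_0),\;D_d(k_1)\bigr\},$$
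$$H=\tfrac12\max\{H_A+H_B,\;H_C,\;H_D\}.$$

---

**Fig. 3.** The procedure **Trial**. Bits are added modulo 2, $k_0$ and $k_1$ are nonnegative integers, and $n$ is the number of variables at the top level.

Recursive calls are made only when $t\ge1$, and their budgets lie in $[1/K,(1-1/K)t]$. So the recursion terminates, and we may argue by induction on its depth. All entries clearly lie in $[0,u]$. The next lemma reduces the analysis to a single trial.

**Lemma 5.** *If every trial satisfies (2), so does the output of* **Report**. *If each trial is valid for $(f,p)$ with probability at least $5/6$, then the output is valid with probability at least $1-\beta$.*

*Proof.* Each output entry is exceeded in fewer than $m/3$ trials. So for any three entries, there is a trial in which none of them is exceeded. Inequality (2) for that trial implies it for the output.

By Hoeffding's inequality, more than $2m/3$ trials are valid except with probability $e^{-m/18}\le\beta$. Validity consists of upper bounds on fixed entries, and the chosen order statistic then obeys each of them. ∎

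### A.3 Every trial satisfies (2)

Fix $k,k'$ with $k+k'\le\theta(t)/u$. If the trial returns in Step 1, then $k'=0$. If it returns in Step 2, then $H=u$ or $R_1(k')=u$, because $k'\le1/(3u)$. In Step 3(a), $H=u$. So (2) holds in all these cases.

*Step 4.* Suppose that $R_0(k)=R_1(k')=0$. The two witnessing sequences of bits have different sums, so they differ at some $i$. For that $i$ and some bit $d$,
$$R^i_d(k)+R^i_{1+d}(k')+H^i<144u.$$
The budget $\tau_j$ of this report is at most $t/K$, so $\theta(\tau_j)/(144u)\ge\theta(t)/u\ge k+k'$. This contradicts (2) for $(R^i,H^i)$. Hence $R_0(k)$ or $R_1(k')$ equals $u$.

*Step 5.* Let $(d,k_0,k_1)$ attain the minimum defining $R_0(k)$, and let $(d',k_0',k_1')$ attain the one defining $R_1(k')$. Recall that $\theta(t')\ge\theta(t)$.

If $d=d'$, apply (2) to $A$ and to $B$:
$$2\bigl(R_0(k)+R_1(k')+H\bigr)\ge\bigl(A_0(k)+A_1(k')+H_A\bigr)+\bigl(B_d(k)+B_{1+d}(k')+H_B\bigr)\ge2u.$$

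If $d\ne d'$, note that one of $k_0+k_0'$ and $k_1+k_1'$ is at most $\theta(t')/(2u)$. In the first case, the left side above is at least $C_0(k_0)+C_1(k_0')+H_C\ge2u$. In the second, it is at least $D_d(k_1)+D_{d'}(k_1')+H_D\ge2u$.

This proves part 1 of Theorem 3.

### A.4 A trial is valid with probability at least $5/6$

Fix an $s$-sparse $p$, and put $e=f+p$. If $\|e\|\ge u$ then every report is valid, so assume $\|e\|<u$.

*Step 1.* This output is always valid, since $p(0)=1$ implies $\mathrm{sp}(p)\ge1$.

*Step 2.* By a Chernoff bound, with probability at least $5/6$ the first output is returned only if $\|f\|\ge u$, and the second only if $\|f\|\le2u$.

For the first output, $\Phi(p)\le t<1$ would force $p=0$ and hence $\|e\|\ge u$. So (V2) is vacuous. For the second, if $p(0)=1$ and $\mathrm{sp}(p)\le1/(3u)$, then Lemma 3 would give $\|e\|\ge3u-2u=u$. So (V1) involves only zero entries.

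*Steps 3–5.* Here $u\le\theta(1)<1/24$. We condition on two events.

- The point $x$ satisfies Lemma 4(3) for $e$. That is, $f(x)=p(x)$ and $\|e^{x,i}\|<48u$ for all $i$.
- Every recursive report is valid for the corresponding polynomial, namely $p^{x,i}$, $p_0$, $p_1$ or $\partial_ip$.

Each of these polynomials is $s$-sparse and is determined before its call is made. Thus, given the past, each call fails with probability at most its failure parameter. In every execution these parameters sum to at most
$$n\cdot\frac1{24n}+\frac{4t}{96t}+\frac4{96}=\frac3{24}.$$
So both events hold with probability at least $5/6$. It remains to show that they imply validity.

First, (V2) for the calls in Step 3 gives:
$$\text{if the call on }f^{x,i}\text{ with budget }\tau_j\text{ returns }H\ge48u,\text{ then }\Phi(p^{x,i})>\tau_j.\tag{3}$$

*Exit 3(a).* Count the refused call among the charged calls. If the last charged call for $i$ has index $j\ge1$, then by (3) the total charge for $i$ is
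$$\tau_1+\dots+\tau_j<4\tau_{j-1}<4\Phi(p^{x,i}).$$
Summing over $i$ and using Lemma 4(2) gives $4t<4\Phi(p)$. So (V2) is vacuous, and (V1) is trivial.

*Step 4.* Let $k\ge\mathrm{sp}(p)$, and take $d_i=p^{x,i}(0)$. Lemma 4(1) and $f(x)=p(x)$ give $p(0)=f(x)+\sum_id_i$. Also $R^i_{d_i}(k)\le\|e^{x,i}\|<48u$ for every $i$. Hence $R_{p(0)}(k)=0$. Since $H=0$, the report is valid.

*Step 5.* Let $b=p(0)$ and $k\ge\mathrm{sp}(p)$. Take $d=\partial_ip(0)$, $k_1=\mathrm{sp}(\partial_ip)$ and $k_0=k-k_1\ge\mathrm{sp}(p_0)$. Then $p_0(0)=b$ and $p_1(0)=b+d$. By (V1) for the four calls and Lemma 1,
$$A_b(k)+B_{b+d}(k)\le\|e_0\|+\|e_1\|=2\|e\|,$$
$$C_b(k_0)\le\|e_0\|\le2\|e\|,\qquad D_d(k_1)\le\|\partial_ie\|\le2\|e\|.$$
So $R_b(k)\le\|e\|$, which is (V1).

For (V2), suppose $\Phi(p)\le t$. We reached Step 5 through exit 3(b), so (3) gives $\Phi(\partial_ip)\ge\Phi(p^{x,i})>t/K$. By Lemma 1(3), each of $p_0$, $p_1$ and $\partial_ip$ has potential at most $t'$. Thus (V2) applies to all four calls, and each of $H_A+H_B$, $H_C$ and $H_D$ is at most $2\|e\|$. Hence $H\le\|e\|$.

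With Lemma 5, this proves part 2 of Theorem 3.

### A.5 Running time

Let $u_0$ be the top-level value of $u$. The value of $u$ never decreases in the recursion. Define the *cost* of a trial as the number of queries made to its argument plus the number of trials in its recursion tree. We claim that a trial with budget $t$ has cost at most
$$Q(t)=N(Kt)^E,\qquad N=c\,n\log(2n)\lceil1/u_0\rceil,\quad E=cK,$$
where $c$ is a sufficiently large absolute constant.

A trial that returns in Step 1 or 2 costs $O(\lceil1/u_0\rceil)$, and this includes every trial with budget below 1. For other trials, a query made by a recursive call costs at most two queries to the current function. There are three contributions.

- The trial itself and the calls with $j=0$, whose budgets are below 1, cost $O(n\log(2n)\lceil1/u_0\rceil)$.
- A charged call with budget $\tau$ runs $O(\log(96t/\tau))=O(t/\tau)$ trials. These budgets are each at most $t/K$ and sum to at most $4t$. So the charged calls cost
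$$O(Q(t))\sum_\tau(\tau/t)^{E-1}=O(K^{2-E})\,Q(t).$$
- Step 5 runs $O(1)$ trials, which cost $O((1-1/K)^E)\,Q(t)$.

For large $c$ each contribution is at most $Q(t)/3$, which proves the claim.

Finally, the work per trial and per query is polynomial in $n$, $s$ and the recursion depth $O(K\log(2Kt))$. In Step 4, one only needs the set of permitted values of each $d_i$. The required bits exist exactly when no set is empty and either some set contains both bits or the forced sum is correct. Each entry of a report is its scale $u$ times a dyadic rational whose length is linear in the depth. Multiplying by the $O(\log(1/\beta))$ top-level trials gives part 3, and completes the proof of Theorem 3. ∎

## B Correctness of the decoder

*Proof.* (Theorem 1) Let $\eta$, $B$ and $\lambda_j$ be as in Figure 1, and assume that all estimates are accurate.

Suppose $|S|=j$ and $S\subseteq F$, where $F$ is a monomial of $p$ with $|F|\le k$. Then $F\setminus S$ is a monomial of $\partial_Sp$, so $\|\partial_Sp\|\ge\lambda_j$ by Lemma 3. Also $\|\partial_S(f+p)\|\le2^j\eta\le c_0\lambda_j$. So $S$ is kept whenever it is examined.

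Next let $\tilde p=p_{\le L}$ be as in (1), so that $\|f+\tilde p\|\le2\eta$. If $S$ is contained in no monomial of $\tilde p$, then $\partial_S\tilde p=0$. In that case $\|\partial_Sf\|\le2c_0\lambda_j$, and $S$ is not kept.

At most $\Phi(\tilde p)\le B$ nonempty sets are therefore kept, so Step 2 does not stop early. By induction on size, the list contains every subset of every monomial of $p_{\le k}$.

For each listed $S$, the function $\partial_Sf$ is within $2^k\eta=c_0/s^{1+\delta}$ of the $s$-sparse polynomial $\partial_Sp$. By Corollary 2, $a_S=\partial_Sp(0)$, which is the coefficient of $S$ in $p$. So the output is $p_{\le k}$, except with total probability $0.01$. The running time was bounded in Section 4.1. ∎

*Proof.* (Corollary 1) Run the decoder for every $k$ from $0$ to $k^*=\lceil\log(2s/\epsilon)\rceil$. Estimate the distance of each output from $f$ to within $\epsilon/4$, with total failure probability $0.01$, and return the output with the smallest estimate. Every output is $s$-sparse.

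If $\mathrm{opt}>c_0/s^{1+\delta}$, the claimed bound exceeds 1. Otherwise let $p$ attain $\mathrm{opt}$, and let $k\le k^*$ be largest with $\mathrm{opt}\le c_02^{-k}/s^{1+\delta}$. That run outputs $p_{\le k}$ with probability at least $0.99$, and
$$\|f+p_{\le k}\|\le\mathrm{opt}+s2^{-k-1}.$$
The last term is at most $\epsilon/4$ if $k=k^*$, and is less than $s^{2+\delta}\mathrm{opt}/c_0$ otherwise. Selecting by estimates loses at most a further $\epsilon/2$. ∎

## C Correctness of the tester

We use the parameters of Figure 2, and assume throughout that the estimates are accurate. For large $C$, any fixed set of at most $\kappa$ variables falls into distinct parts with probability at least $0.99$.

Fix the partition and the set of high parts. Whatever the bits $b_j$ are, $X(z)$ for uniform $z$ is uniform on the coset $r+\mathrm{span}\{\mathbf 1_{I_j}:I_j\text{ high}\}$. Since $r$ is uniform, every fixed function $e$ satisfies
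$$\mathbb E_r\,\|e\circ X\|=\|e\|.\tag{4}$$

### C.1 Completeness

Suppose $f$ is within $\eta$ of an $s$-sparse polynomial. By (1), it is within $2\eta$ of an $s$-sparse $p$ with at most $\kappa$ relevant variables. Assume these variables lie in distinct parts.

Every estimate in Steps 2 and 3 is within $5\eta$ of the corresponding value of $V_p$. That value is $0$ for a set with no relevant variable, and is $\|\partial_ip\|/2$ for a set whose only relevant variable is $x_i$.

So every high part contains a relevant variable $x_i$ with $\|\partial_ip\|/2\ge15\eta$, and Step 2 passes. The half containing $i$ has estimate at least $10\eta$, and the other half has estimate at most $5\eta$. Therefore $b_j=r_i$ and $X(z)_i=z_j$. It follows that $W$ contains no relevant variable and that $p\circ X$ is $s$-sparse.

A relevant variable $i\in Z$ has $\|\partial_ip\|<50\eta$. By Lemma 3 applied to $\partial_ip$, every monomial $F$ of $p$ containing $i$ has $2^{-|F|}<25s\eta$. Deleting all monomials that meet $Z$ thus moves $p$ by at most $25s^2\eta$, and leaves a function independent of $Z\cup W$. Hence
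$$V_f(Z\cup W)\le2(2\eta+25s^2\eta)\le54s^2\eta,$$
and Step 4 passes.

By (4) and Markov's inequality, $\|f\circ X+p\circ X\|\le200\eta$ with probability at least $0.99$. In that case Corollary 1 gives, with probability at least $0.9$,
$$\|f\circ X+h\|\le(2/c_0)s^{2+\delta}\cdot200\eta+\epsilon/20\le\epsilon/10,$$
and the test accepts. The total failure probability is at most $0.13$.

### C.2 Soundness

Suppose $f$ is $\epsilon$-far from every $s$-sparse polynomial. Passing Step 4 implies
$$V_f(Z\cup W)\le56s^2\eta<\epsilon/4000.\tag{5}$$

First suppose that $f$ is $(\epsilon/1000)$-far from every $\kappa$-junta. By Lemma 2 and monotonicity, with probability at least $5/6$, passing Step 2 implies $V_f(Z)\ge\epsilon/4000$. This contradicts (5), so the test rejects.

Otherwise let $g$ be a $\kappa$-junta with $\|f+g\|\le0.001\epsilon$, and assume that its relevant variables lie in distinct parts. Fix the outcome of Steps 1 and 2. By (5) we may assume $V_f(Z)\le0.001\epsilon$, and hence $V_g(Z)\le0.003\epsilon$. Let $g'$ be $g$ with the coordinates in $Z$ fixed according to $r$. By Markov's inequality and (4), with probability at least $0.8$ we have both
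$$\|g+g'\|\le0.03\epsilon\qquad\text{and}\qquad\|f\circ X+g\circ X\|\le0.01\epsilon.$$

Suppose that these hold and the test accepts. Then $\|f\circ X+h\|\le\epsilon/4$, and (5) gives $V_g(W)\le0.003\epsilon$. Define $g''(y)=g'(y+\mathbf 1_W)$. Then
$$\|g+g''\|\le2V_g(W)+\|g+g'\|\le0.036\epsilon.$$

For $i$ in a high part $I_j$, the coordinate $X(z)_i$ equals $z_j$ if $i\notin W$, and $z_j+1$ if $i\in W$. The relevant variables of $g$ lie in distinct parts, so $g\circ X$ is just $g''$ with its relevant variables renamed. Moreover, $g\circ X$ is within $0.26\epsilon$ of $h$.

By averaging, we can fix the variables of $h$ on which $g\circ X$ does not depend without increasing this distance, and this preserves $s$-sparsity. Undoing the renaming gives an $s$-sparse polynomial within $0.26\epsilon$ of $g''$. It is within $(0.26+0.036+0.001)\epsilon<\epsilon$ of $f$, a contradiction.

Including the failure probabilities of the estimates and the partition, the test accepts with probability at most $0.22$ in either case. Together with Sections 4.1 and C.1, this proves Theorem 2. ∎
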